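# Does One Noise Level Determine All Scores? Well-Posedness of the Score Fokker–Planck Equation Beyond Conservative Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The scores of a diffusion model obey an evolution equation, the *score Fokker–Planck equation* (score FPE). This suggests learning the score at one noise level and computing the others. A learned score is generally not a gradient, however, and we ask whether the Cauchy problem remains well posed for such initial values. The answer depends on the dimension $D$. For $D\le3$, every smooth initial field has at most one solution, with no growth condition on either the field or the solution. For every $D\ge4$, an arbitrarily small $L^2$ error in the true score can produce a continuum of global solutions, whose samplers escape to infinity with probability arbitrarily close to one. For Lipschitz fields, uniqueness holds in all dimensions, but solutions can blow up. In the variance exploding case we determine their lifespan exactly. We deduce that, under $L$-Lipschitz errors, stability is lost when the added noise variance reaches approximately $\pi/L$.

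## 1. Introduction

Score-based generative models perturb data with increasing amounts of noise and learn the score of each perturbed density (Song et al., 2021). Samples are then drawn from a reverse-time stochastic differential equation (SDE) driven by these scores.

Lai et al. (2023a) showed that the scores at different noise levels are linked by a closed system of PDEs, the score FPE. In their Section 6.1, they recover all scores of a Gaussian mixture by solving this system from the exact initial score, and they propose using a learned initial score instead. Their Proposition 4.5, which identifies solutions with the true score, takes uniqueness as a hypothesis.

The step from an exact to a learned initial score changes the problem. Networks produce non-conservative fields (Salimans & Ho, 2021; Lai et al., 2023a). The right side of the score FPE is a gradient, so any initial curl persists forever. The system is then only partly parabolic, and it no longer describes the log-gradient of a density. To our knowledge, its Cauchy problem has not been studied in this setting.

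**Our contributions.** We linearize the score FPE for arbitrary initial fields (Proposition 3.1) and prove three results.

(a) *Uniqueness* holds for all smooth initial fields if and only if $D\le3$ (Theorems 4.1 and 4.2). This is our main result. It rests on a Widder-type theorem that places no bound on the drift (Theorem 4.3).

(b) *Existence* for a Lipschitz initial field lasts for a time given exactly by an isoperimetric constant of the field (Theorem 5.1). A sharp, dimension-free bound in terms of the curl follows (Proposition 5.2).

(c) *Stability* under $L$-Lipschitz errors has a threshold near time $\pi/L$, while conservative errors have none (Theorem 5.3).

Result (a) covers the variance exploding (VE) and variance preserving (VP) SDEs. Results (b) and (c) concern VE. All proofs are in Appendix B.

## 2. Background

After a change of time, the forward SDE is $dx=-\frac\beta2x\,dt+dW$, with $\beta=0$ for VE and $\beta=1$ for VP. For VE, time is the added variance. Let $q_t$ denote the marginal densities. The true score $\nabla\log q_t$ solves

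$$
\partial_ts=\nabla\mathcal L[s],\qquad s(\cdot,0)=a,\qquad 
\mathcal L[s]:=\tfrac12\big(\operatorname{div}s+|s|^2+\beta\,x\cdot s+\beta D\big) \tag{1}
$$

with $a=\nabla\log q_0$ (Lai et al., 2023a, Proposition 3.1).

We allow $a$ to be any smooth vector field. A *solution* is a field that is smooth on $\mathbb R^D\times[0,T)$ and satisfies Eq. (1). Nothing is imposed at infinity. The *lifespan* $T^*(a)$ is the supremum of the $T$ for which a solution exists.

The *sampler* of $s$ started from $(x,t)$ is the reverse SDE

$$
dY_r=\big[s(Y_r,t-r)+\tfrac\beta2Y_r\big]dr+dW_r,\qquad Y_0=x,\quad 0\le r\le t .
$$

It *explodes* if it leaves every bounded set by $r=t$.

We call $q_0$ a *smoothed data density* if $q_0=\mu*\mathcal N(0,\sigma^2I)$, where $\mu$ is a compactly supported probability measure and $\sigma>0$ (with $\sigma\le1$ for VP). By Tweedie's formulas, $\nabla\log q_0+x/\sigma^2$ is then bounded and Lipschitz. Accuracy is measured by the score matching loss

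$$
\mathcal J_{\rm SM}[s]:=\frac12\int_0^T\mathbb E_{q_t}|s(\cdot,t)-\nabla\log q_t|^2\,dt .
$$

## 3. Score FPE for non-conservative fields

Although $s$ need not be a gradient, $s-a$ always is. We apply the transformation of Hopf (1950) and Cole (1951) to this difference. For a smooth field $b$ and a smooth function $c$, define

$$
H_b:=\tfrac12(\nabla+b)^2+c=\tfrac12\Delta+b\cdot\nabla+V,\qquad V:=\tfrac12(\operatorname{div}b+|b|^2)+c. \tag{2}
$$

The formal adjoint of $H_b$ is $H_{-b}$, and $H_{b+\nabla\phi}=e^{-\phi}H_be^{\phi}$. Unless stated otherwise, $c=\beta(D/4-|x|^2/8)$.

**Proposition 3.1 (Linearization).** *Let $b=a+\beta x/2$.*

1. *The map $\psi\mapsto a+\nabla\log\psi$ is a bijection from the positive solutions of $\partial_t\psi=H_b\psi$, $\psi(\cdot,0)=1$, onto the solutions of Eq. (1).*
2. *A solution exists on $[0,T)$ if and only if*
$$
\psi_{\min}(x,t):=\mathbb E\exp\Big(\int_0^tb(x+W_r)\circ dW_r+\int_0^tc(x+W_r)\,dr\Big)
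$$
*is finite for all $t<T$, at one $x$ or equivalently at all $x$. In that case $\psi_{\min}$ is the smallest $\psi$ in part 1.*
3. *The sampler of $a+\nabla\log\psi$ started from $(x,t)$ explodes with probability $1-\psi_{\min}(x,t)/\psi(x,t)$.*

Here $\circ$ denotes the Stratonovich integral. Thus, whenever solutions exist, exactly one of them has a sampler that never explodes. It remains to decide whether there are others, and when $\psi_{\min}$ is finite.

## 4. Uniqueness and the critical dimension

### 4.1. Uniqueness of scores

**Theorem 4.1.** *Suppose that $D\le3$, or that $a$ is the sum of a smooth gradient and a smooth Lipschitz field. Then Eq. (1) has at most one solution on any interval $[0,T)$, and its sampler does not explode.*

The special case $a=\nabla\log q_0$ verifies the uniqueness hypothesis in Proposition 4.5(1) of Lai et al. (2023a) for VE and VP, without a boundary condition. For general $a$, the restriction on the dimension is necessary.

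**Theorem 4.2.** *Let $D\ge4$, let $q_0$ be a smoothed data density, and let $\varepsilon>0$. There is a smooth field $\xi$, vanishing for $|x|\le1/\varepsilon$ and with $\|\xi\|_{L^2(q_0)}<\varepsilon$, such that Eq. (1) with $a=\nabla\log q_0+\xi$ has distinct solutions $s_K$, $K\ge0$, on $[0,\infty)$.*

*For every $T>0$ and every $x$, as $K\to\infty$, we have $\mathcal J_{\rm SM}[s_K]\to\infty$, and the sampler of $s_K$ started from $(x,T)$ explodes with probability tending to one.*

All the $s_K$ have zero residual and the same initial value. An objective that adds the residual to the initial mismatch, such as the one in Section 6.1 of Lai et al. (2023a), gives each of them the same value, which is less than $\varepsilon$.

### 4.2. A Widder-type theorem without bounds on the drift

Theorem 4.1 follows from a linear statement.

**Theorem 4.3.** *Let $b$ and $c$ be smooth, and assume one of the following:*

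*(i) $D\le3$ and $c\ge-C_0(1+|x|^2)$;*

*(ii) $b$ is Lipschitz and $|c|\le C_0(1+|x|^2)$.*

*Then every nonnegative solution of $\partial_t\psi=H_b\psi$ with $\psi(\cdot,0)=0$ vanishes identically.*

Case (ii) is classical in nature (Aronson & Besala, 1967), and we include it because the same proof covers it. Case (i) is the new part. It also gives a criterion for general diffusions.

**Corollary 4.4.** *Let $b$ be smooth with $\operatorname{div}b+|b|^2\le C(1+|x|^2)$. If $D\le3$, the diffusion $dX=b(X)dt+dW$ does not explode. For every $D\ge4$ it can explode, even when $\operatorname{div}b+|b|^2$ is bounded above.*

We briefly explain the role of the dimension. A nonzero solution with zero initial value creates a net flux to infinity. We take the geometric mean $u$ of a solution and an adjoint solution. The field $b$ drops out of the equation for $u$, except through a nonnegative source $|j|^2/u^3$, where $j$ is the flux. Local $L^3$ bounds on $u$ therefore control $j$. In $\mathbb R^3$ these bounds hold outside a family of balls too small to form a path to infinity. In $\mathbb R^4$, the reciprocal of the distance to a line is superharmonic and just fails to be locally in $L^3$. Our counterexample sends flux along such a line.

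## 5. Lifespan and stability

In this section $\beta=0$ and $a$ is smooth and Lipschitz, so solutions are unique.

### 5.1. Exact lifespan

Let $|\gamma|$ denote the length of a Lipschitz curve $\gamma$, and define

$$
\Lambda(a):=\limsup_{\ell\to\infty}\ \ell^{-2}\sup\Big\{\int_\gamma a\cdot dx:\ \gamma(0)=0,\ |\gamma|\le\ell\Big\}\in[0,\infty).
$$

**Theorem 5.1.** *The lifespan is $T^*(a)=1/(2\Lambda(a))$, where $1/0=\infty$.*

For $a=\nabla\phi$, this is the familiar quadratic growth condition on $\phi$ for the heat equation with initial value $e^\phi$. For non-conservative fields, long loops contribute as well. Adding a bounded field to $a$ leaves $\Lambda(a)$ unchanged.

**Proposition 5.2.** *Let $\kappa>0$ and $\omega\ge0$. Suppose that $x\cdot a(x)\le-\kappa|x|^2+C_1|x|$ and $\|\nabla a-\nabla a^\top\|_{\rm op}\le2\omega$. Then*

$$
T^*(a)\ge T_{\kappa,\omega}:=\frac{\pi-\arctan(\omega/\kappa)}{\omega}.
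$$

*For $D\ge2$, equality holds for $a=-\kappa x+\omega Ax$, where $Ax:=(-x_2,x_1,0,\dots,0)$.*

In particular, adding an arbitrarily slow rigid rotation to the score of any smoothed data density causes blow-up in finite time.

### 5.2. The stability threshold

The same mechanism affects compactly supported errors, for which solutions are global.

**Theorem 5.3.** *Let $D\ge2$, let $q_0$ be a smoothed data density, and let $0<L\le1/(2\sigma^2)$. Consider smooth $L$-Lipschitz fields $\xi_n$ with $\|\xi_n\|_{L^2(q_0)}\to0$, and let $s_n$ solve Eq. (1) with $a=\nabla\log q_0+\xi_n$.*

1. *If $T<\pi/L-2\sigma^2$, then $s_n$ exists on $[0,T]$ and converges to the true score locally uniformly on $\mathbb R^D\times[0,T]$. If the $\xi_n$ are conservative, this holds for every $T$.*
2. *If $T\ge\pi/L$, one can choose compactly supported $\xi_n$ such that every $s_n$ is global and $\mathcal J_{\rm SM}[s_n]\to\infty$.*

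The VE schedule of Lai et al. (2023a) runs from noise level $0.01$ to $50$, so $T\approx2500$. The critical Lipschitz constant is then about $1.3\times10^{-3}$, in every dimension $D\geq2$. This is a worst-case statement, and we make no claim about particular trained networks.

## 6. Related work and discussions

The closest work is Lai et al. (2023a). Daras et al. (2023), Lai et al. (2023b) and Sarkar (2026) use the Burgers form $\partial_ts=\frac12\Delta s+(\nabla s)s$ of the VE equation, and Sarkar shows that it preserves conservativity. The two forms agree on gradients but differ in general. For $a=Mx$ with $M=-\kappa I+\omega A$, the Burgers form has the global solution $M(I-tM)^{-1}x$, whereas Eq. (1) blows up when $\omega>0$.

Deveney et al. (2023) bound the gap between ODE and SDE samplers by a Fokker–Planck residual. Khelifa et al. (2026) show that the solenoidal part of a score error does not enter the marginal dynamics at the true density. Our results concern propagation of the score itself, where the curl does matter. Wang et al. (2022) prove that $L^2$ residual losses can be unstable for Hamilton–Jacobi–Bellman equations. In our examples the residual is exactly zero.

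Uniqueness of nonnegative solutions goes back to Widder (1944). Aronson & Besala (1967) and Ishige & Murata (2001) treat unbounded coefficients under quantitative bounds on the lower-order terms. Theorem 4.3(i) replaces such bounds by the structure of Eq. (2), and we know of no earlier appearance of its critical dimension.

Several of our tools are borrowed. The operator in Eq. (2) has an imaginary magnetic potential, as in Hatano & Nelson (1996). The linear example in Proposition 5.2 reflects the pole in Lévy's (1951) area formula. The geometric mean and current velocity come from stochastic mechanics (Nelson, 1967). The removal of exceptional balls is a Cartan-type argument from potential theory (see Adams & Hedberg, 1996). Integrable stationary densities that carry flux to infinity are a known source of non-uniqueness for Fokker–Planck equations (see Bogachev et al., 2011). The difficulty here is to construct one while keeping $\operatorname{div}b+|b|^2$ bounded above.

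## 7. Conclusion

One noise level determines the later ones through the score FPE, for arbitrary smooth fields, exactly when $D\le3$. In higher dimensions, uniqueness is restored by a Lipschitz initial field or by requiring a non-exploding sampler. Even then, curl limits the time over which the VE equation is solvable and stable. We leave open the corresponding lifespan formula for VP, and backward uniqueness for general non-conservative fields.

## A. Preliminaries on minimal solutions

We use the maximum principles, the local Harnack inequality, and interior Schauder and $L^p$ estimates for parabolic equations (Lieberman, 1996). The ball $B_r$ is centered at the origin, and $C$ denotes constants that may change from line to line.

Let $H=\frac12\Delta+b\cdot\nabla+V$ have smooth coefficients. Its Dirichlet semigroups $P^n_t$ on $B_n$ increase to a semigroup $P_t$ acting on functions with values in $[0,\infty]$. The kernel of $P_t$ is the transpose of the kernel of the corresponding semigroup $P_t^*$ of the formal adjoint.

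**(F1)** Every nonnegative solution of $\partial_t\psi=H\psi$ satisfies $P_r\psi(t)\le\psi(t+r)$. If $\psi(t)\not\equiv0$, then $\psi>0$ at all later times.

These are the weak and strong maximum principles.

**(F2)** If $g\ge0$ is smooth and $P_{t_1}g$ is finite at one point, then $P_tg$ is a smooth solution on $\mathbb R^D\times[0,t_1)$ with initial value $g$.

Indeed, for $n>m$, extend $P_t^ng-P_t^mg$ by zero to $t<0$. These are nonnegative solutions on $B_m$, increasing in $n$. For large $m$, Harnack's inequality bounds them locally for $t<t_1$, and interior estimates give smooth convergence.

**(F3)** Let $\zeta$ be the explosion time of $dX=b\,dt+dW$. If $V$ is bounded above, then

$$
N(x,t):=\mathbb E_x\Big[\exp\Big(\int_0^\zeta V(X_r)\,dr\Big);\ \zeta\le t\Big]
$$

is a smooth nonnegative solution with $N(\cdot,0)=0$.

To see this, replace $\zeta$ by the exit time from $B_n$. This gives solutions on $B_n$ that have zero initial value and are bounded by $e^{Ct}$. They converge to $N$ by dominated convergence. After extension by zero to $t<0$, interior estimates make the convergence smooth.

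## B. Proofs

### B.1. Proof of Proposition 3.1

Completing the square gives $\mathcal L[a]=V$, and more generally $\mathcal L[a+\nabla\log\psi]=H_b\psi/\psi$. Hence every $\psi$ as in part 1 yields a solution $s$, and

$$
\psi(\cdot,t)=\exp\int_0^t\mathcal L[s]\,dr. \tag{3}
$$

Conversely, given a solution $s$, define $\psi$ by Eq. (3). Then $s=a+\nabla\log\psi$ and $\partial_t\psi=H_b\psi$. This proves part 1.

The Girsanov and Feynman–Kac formulas on $B_n$, followed by monotone convergence, give

$$
P_t1=\mathbb E\exp\Big(\int b\cdot dW-\tfrac12\int|b|^2dr+\int V\,dr\Big)=\psi_{\min}.
$$

Part 2 now follows from (F1) and (F2).

Finally, $h=P_t^n1/\psi$ solves $\partial_th=\frac12\Delta h+(b+\nabla\log\psi)\cdot\nabla h$ on $B_n$, with initial value $1$ and boundary value $0$. It is therefore the probability that the sampler stays in $B_n$. Letting $n\to\infty$ proves part 3. ∎

We record a consequence of Eq. (3). Let $q_0$ be a smoothed data density, and fix a smooth probability density $\phi_0$ supported in $B_1$. On $B_1\times[0,T]$, the density $q_t$ is bounded below and its score is bounded. Integrating the divergence in $\mathcal L[s]$ by parts gives

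$$
\int\phi_0\log\psi(\cdot,T)\le C+C\int_0^T\!\!\int_{B_1}|s|^2\le C\big(1+\mathcal J_{\rm SM}[s]\big), \tag{4}
$$

with $C$ independent of $a$ and $s$.

### B.2. Proof of Theorems 4.3 and 4.1

**Lemma B.1 (No flux at infinity).** *Let $U>0$, $\nu\ge0$ and the vector field $J$ be smooth on $\mathbb R^D$. Suppose that $\operatorname{div}J\in L^1$ and that, for some continuous $w\in L^2$,*

$$
U\le2w,\qquad|\Delta U+\nu|\le C(1+|x|^2)\,w,\qquad|J|^2\le\nu U^3. \tag{5}
$$

*Suppose also that either (i) $D=3$, or (ii) $\sup_{B(x,1/R)}U\le C\inf_{B(x,1/R)}w$ whenever $R$ is large and $R\le|x|\le2R$. Then $\int\operatorname{div}J=0$.*

*Proof.* Let $R$ be a large integer and $h=1/R$. Choose a maximal $h$-separated set $\{x_i\}$ in the shell $\Sigma=\{R\le|x|\le2R\}$. The balls $B(x_i,h)$ cover $\Sigma$, and their dilates by any fixed factor have bounded overlap. Set

$$
U_i(y)=U(x_i+hy),\qquad\nu_i(y)=h^2\nu(x_i+hy),\qquad m_i^2=h^{-D}\int_{B(x_i,3h)}w^2 .
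$$

By Eq. (5), both $U_i$ and $\Delta U_i+\nu_i$ have $L^1(B_3)$ norm at most $Cm_i$. Testing against a nonnegative cutoff that is supported in $B_3$ and equals one on $B_2$ gives

$$
\int_{B_2}\nu_i\le Cm_i,\qquad\text{and hence}\qquad\int_{B_2}|\Delta U_i|\le Cm_i. \tag{6}
$$

*Step 1: exceptional balls.* We claim that for every large $K$ there is a union $O_i$ of open balls, centered in $B_1$ and of total diameter at most $C/K$, such that

$$
\|U_i\|_{L^3(B_1\setminus O_i)}\le C_Km_i. \tag{7}
$$

In case (ii), take $O_i=\emptyset$. In case (i), define

$$
g_k(y):=2^k\int_{B(y,2^{-k})}|\Delta U_i|,\qquad y\in B_1,\ k\ge0 .
$$

Green's formula, with the kernel $1/(4\pi|y|)$ smoothly truncated at radius one, gives $U_i\le Cm_i+C\sum_kg_k$ on $B_1$.

Apply the Vitali covering lemma to the balls $B(y,2^{-k})$ for which $g_k(y)>Km_i$. By Eq. (6), any disjoint subfamily has total radius at most $C/K$. Let $O_i$ be the union of the fivefold dilates of the Vitali subfamily. On $B_1\setminus O_i$ we have $g_k\le Km_i$ for all $k$. Fubini's theorem gives $\int_{B_1}g_k\le C2^{-2k}m_i$. Therefore

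$$
\|g_k\|_{L^3(B_1\setminus O_i)}\le CK^{2/3}\,2^{-2k/3}m_i ,
$$

and summing over $k$ proves Eq. (7).

Let $O=\bigcup_i(x_i+hO_i)$. By bounded overlap, we can fix $K$, independent of $R$, so that the exceptional balls meeting any closed ball of radius $h$ have total diameter at most $h/2$. The Cauchy–Schwarz inequality and Eqs. (5)–(7) give

$$
\int_{\Sigma\setminus O}|J|\le\sum_ih^{D-1}\Big(\int_{B_1}\nu_i\Big)^{1/2}\Big(\int_{B_1\setminus O_i}U_i^3\Big)^{1/2}\le C\sum_ih^{D-1}m_i^2\le CR\int_{|x|\ge R/2}w^2 . \tag{8}
$$

*Step 2: a cutoff that is constant on each exceptional ball.* Let $d(x)$ be the infimum, over Lipschitz curves from $\overline{B_R}$ to $x$, of the length of the part of the curve outside $O$. The function $d$ is $1$-Lipschitz, vanishes on $B_R$, and is locally constant on $O$.

Suppose that $|x|\ge2R$. Any such curve contains $R^2$ consecutive arcs, each running from a point $p$ to its first exit from $B(p,h)$. The function $|\cdot-p|$ maps such an arc onto $[0,h]$, and it maps the part inside $O$ into a set of measure at most $h/2$. Each arc thus has length at least $h/2$ outside $O$, so $d(x)\ge R/2$.

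Set $\chi_R=(1-2d/R)_+$. It equals one on $B_R$ and vanishes outside $B_{2R}$, and $|\nabla\chi_R|\le(2/R)\mathbf 1_{\Sigma\setminus O}$ almost everywhere. By Eq. (8),

$$
\Big|\int\chi_R\operatorname{div}J\Big|\le C\int_{|x|\ge R/2}w^2\longrightarrow0 .
$$

Dominated convergence completes the proof. ∎

*Proof of Theorem 4.3.* In case (i) we may assume $D=3$, by adding variables on which nothing depends. Suppose that $\psi\not\equiv0$. By (F1) and a shift of time, we may assume that $\psi(0)=0$ and $\psi>0$ for $0<t<T$. Fix $0<\tau<T/8$ and a nonzero $f\in C_c^\infty$ with $f\geq0$.

*Step 1: an adjoint solution.* Put $\varphi(t)=P_t^*f$. By (F1),

$$
M(t_1,t_2):=\int\psi(t_1)\varphi(t_2)=\int f\,P_{t_2}\psi(t_1)\le\int f\,\psi(t_1+t_2).
$$

Hence $M$ is bounded on $[0,4\tau]^2$, and $\varphi(5\tau)$ is finite almost everywhere. By (F2), $\varphi$ is a smooth solution for $H_{-b}$ on $[0,5\tau)$, and it is positive for $t>0$. For $r\le t$, (F1) also gives

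$$
M(r,t)=\int\big(P_{t-r}\psi(r)\big)\varphi(r)\le M(t,r). \tag{9}
$$

*Step 2: two identities.* Let $\Psi=\int_0^t\psi\,dr$ and $\Phi=\int_0^t\varphi\,dr$. Then $H_b\Psi=\psi$ and $H_{-b}\Phi=\varphi-f$. For $t>0$ define

$$
u=\sqrt{\Psi\Phi},\qquad v=b+\tfrac12\nabla\log(\Psi/\Phi),\qquad j=u^2v .
$$

The function $u$ increases in $t$. Moreover $w:=u(4\tau)\in L^2$, since $\int w^2=\iint_{[0,4\tau]^2}M$.

With $s_+=b+\nabla\log\Psi$ and $s_-=-b+\nabla\log\Phi$, we have

$$
\partial_t\log\Psi=\tfrac12(\operatorname{div}s_++|s_+|^2)+c,\qquad
\partial_t\log\Phi=\tfrac12(\operatorname{div}s_-+|s_-|^2)+c+f/\Phi .
$$

Since $s_\pm=\nabla\log u\pm v$, adding these equations gives

$$
2\partial_tu=\Delta u+\big(|v|^2+f/\Phi+2c\big)u. \tag{10}
$$

Next, $j=\Psi\Phi b+\frac12(\Phi\nabla\Psi-\Psi\nabla\Phi)$, so

$$
\operatorname{div}j=\Phi H_b\Psi-\Psi H_{-b}\Phi=\Phi\psi-\Psi\varphi+\Psi f .
$$

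The three terms on the right are bounded in $L^1$ for $t\le4\tau$. By Eq. (9),

$$
\int\operatorname{div}j(t)=\int_0^t\big[M(t,r)-M(r,t)\big]dr+\int f\,\Psi(t)>0. \tag{11}
$$

*Step 3: averaging in time.* Define

$$
J=\frac1\tau\int_\tau^{2\tau}j\,dt,\qquad U=\frac1\tau\int_\tau^{3\tau}u\,dt,\qquad
\nu=\frac1\tau\int_\tau^{3\tau}\Big(|v|^2+\frac f\Phi+2\big(c+C_0(1+|x|^2)\big)\Big)u\,dt .
$$

All three summands in $\nu$ are nonnegative. Monotonicity gives $u(t)\le U\le2w$ for $t\le2\tau$, and so

$$
|J|^2\le\frac1\tau\int_\tau^{2\tau}u^4|v|^2dt\le\nu U^3 .
$$

Integrating Eq. (10) in time gives

$$
\Delta U+\nu=\frac2\tau\big(u(3\tau)-u(\tau)\big)+2C_0(1+|x|^2)U .
$$

Thus Eq. (5) holds.

In case (ii), let $R\le|x|\le2R$ with $R$ large, and rescale space around $x$ by $1/R$ and time by $1/R^2$. On $B_3$, the rescaled operators $H_{\pm b}$ have uniformly bounded coefficients, and $f$ vanishes. Harnack's inequality and monotonicity give, on $B(x,1/R)$,

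$$
\sup\Psi(3\tau)\le C\inf\Psi(3\tau+R^{-2})\le C\inf\Psi(4\tau).
$$

The same holds for $\Phi$, which verifies condition (ii) of Lemma B.1.

In both cases the lemma gives $\int\operatorname{div}J=0$. This contradicts Eq. (11). ∎

*Proof of Theorem 4.1.* Let $\psi$ correspond to a solution. Then $\psi-\psi_{\min}$ is a nonnegative solution with zero initial value. If $D\le3$, apply Theorem 4.3(i). If $b=b_0+\nabla\phi$ with $b_0$ Lipschitz, apply Theorem 4.3(ii) to $e^\phi(\psi-\psi_{\min})$ and $H_{b_0}$. Hence $\psi=\psi_{\min}$, and Proposition 3.1 gives both claims. ∎

### B.3. Proof of Theorem 4.2 and Corollary 4.4

Write $x=(y,z)\in\mathbb R^3\times\mathbb R$ and $r=|y|$. Let $\xi_z$ denote the $z$-component of a field $\xi$.

**Lemma B.2.** *There are a smooth $u>0$ and a smooth field $\xi$ on $\mathbb R^4$, with $\xi=0$ for $r\ge2$, that have the following properties. Put $V_0=\frac12(\Delta u/u+|\xi|^2)$.*

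*(a) $V_0$ is bounded above, and $1/u$ grows at most polynomially.*

*(b) $(1+|x|^2+|V_0|)u^2$ and $\partial_z(u^2)$ are integrable.*

*(c) $\operatorname{div}(u^2\xi)=0$. The integral $\int u^2|\xi_z|\,dy$ is bounded in $z$, and $\int u^2\xi_z\,dy$ is a positive constant.*

*Proof.* Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$
\delta(z)=(2+z^2)^{-4},\qquad\rho(z)=e^{-1/\delta},\qquad R=\sqrt{r^2+\rho^2},\qquad\theta=\rho^2/R^2 .
$$

We will use the elementary bounds

$$
|\delta'|+|\delta''|\le C\delta,\qquad|(\log\rho)'|+|(\log\rho)''|\le C/\delta,\qquad\rho\le C\delta^2,
$$

together with $\delta|\log R|\le1$ for $r\le2$. We also have $\partial_z\log R=(\log\rho)'\theta$ and $\partial_z\theta=2(\log\rho)'\theta(1-\theta)$.

*Step 1: the density.* Let

$$
u_1=\delta^{1/4}R^{\delta-1},\qquad u_2=\delta^{1/4}(1+r^2)^{-2},\qquad u=\eta(r)u_1+u_2 .
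$$

For $r\le1$, both $u$ and $u_1$ are comparable to $\delta^{1/4}/R$. Everywhere, $u_2\le u\le C\delta^{1/4}/R$ and $|\partial_zu_2|+|\Delta u_2|\le Cu_2$. A direct computation in $\mathbb R^3$ gives

$$
\frac{\Delta_yu_1}{u_1}=-\frac{(1-\delta)\big(\delta+(3-\delta)\theta\big)}{R^2}\le-\frac{\delta/2+\theta}{R^2}.
$$

For $r\le2$, differentiating $\log u_1=\frac14\log\delta+(\delta-1)\log R$ gives

$$
|\partial_zu_1|\le C(1+\theta/\delta)u_1,\qquad|\partial_z^2u_1|\le C(1+\theta/\delta^2)u_1. \tag{12}
$$

By Young's inequality, $C\theta/\delta^2\le\theta/R^2+C^2\rho^2/\delta^4$, and the last term is bounded. For $r\ge1$, the quantity $\theta/\delta^2$ is itself bounded. Hence, for some $c_1>0$,

$$
\Delta u/u\le C-c_1\delta/R^2\quad(r\le1),\qquad|\Delta u|/u\le C\quad(r\ge1). \tag{13}
$$

We have $\int(1+r^2)u^2dy\le C\delta^{1/2}=C(2+z^2)^{-2}$. Since $\int\theta R^{-2}dy=C\rho$, Eq. (12) also gives $\int|\partial_z(u^2)|dy\le C\delta^{1/2}$. This proves the parts of (a) and (b) that do not involve $V_0$.

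*Step 2: the flux.* Put $\ell=\log(R/\rho)=-\frac12\log\theta$, so that $\delta\ell=1+\delta\log R$. Define

$$
Q_0=(r/R)^3\delta\ell,\qquad Q=1+\eta(2r)(Q_0-1),\qquad Y=Q\,y/r^3 .
$$

The field $Y$ is smooth, because it equals $\delta\ell\,y/R^3$ for $r\le1/2$. For a constant $\varepsilon_0>0$, let

$$
J=\varepsilon_0\big(-\partial_zY,\ \operatorname{div}_yY\big)=\varepsilon_0\big(-\partial_zQ\;y/r^3,\ \partial_rQ/r^2\big).
$$

Then $\operatorname{div}J=0$, $J=0$ for $r\ge1$, and $\int J_z\,dy=4\pi\varepsilon_0$. We compute

$$
\frac{\partial_rQ_0}{r^2}=\frac{\delta\,(3\theta\ell+1-\theta)}{R^3},\qquad
\partial_zQ_0=\frac{r^3}{R^3}\Big(\delta'\log R+\delta(\log\rho)'\,\theta\,(1-3\ell)\Big).
$$

For $r\le1$, we have $\theta\ell\le C$, $|\log R|\le C/R$, and $\theta(1+\ell)\le C\sqrt\theta\le C\delta/R$. Also $|Q_0-1|\le C\delta$ for $1/2\le r\le1$. It follows that $|J|\le C\varepsilon_0\delta/R^3$. In particular,

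$$
\int|J_z|\,dy\le C\varepsilon_0\,\delta\big(1+\log(1/\rho)\big)\le C\varepsilon_0 .
$$

The field $v=J/u^2$ satisfies $|v|^2\le C\varepsilon_0^2\delta/R^2$. By Eq. (13), we can fix $\varepsilon_0$ small and $\lambda$ large so that

$$
S:=2\lambda-\Delta u/u-|v|^2\ge1\quad\text{everywhere}.
$$

The function $S$ is smooth, depends only on $(r,z)$, and is bounded for $r\ge1$.

*Step 3: a swirl that makes $V_0$ integrable.* Let $r'=(y_1^2+y_2^2)^{1/2}$ and $\chi=\eta(r)\big(1-\eta(r'/\epsilon(z))\big)$. Since $Su^2$ is locally bounded, we can choose a smooth $\epsilon(z)>0$ decaying so fast that $\int_{r\le1}(1-\chi^2)Su^2<\infty$. Set

$$
\xi=v+\chi\sqrt S\;(-y_2,y_1,0,0)/r' .
$$

The added field is smooth, is orthogonal to $v$, and has no $z$-component. Its product with $u^2$ is divergence free, by invariance under rotations of $(y_1,y_2)$. This proves (c). Finally, $V_0=\lambda-\frac12(1-\chi^2)S$, which gives the remaining parts of (a) and (b). ∎

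*Proof of Theorem 4.2.* If $D>4$, let $x''$ denote the extra variables. Multiply $u$ by $(1+|x''|^2)^{-D}$, and extend $\xi$ independently of $x''$ with zero new components. Properties (a)–(c) persist, with $dy\,dx''$ in place of $dy$. They also persist under translations.

*Step 1: the error is small.* For a test function $\phi$, property (a) and integration by parts give

$$
\int\phi^2|\xi|^2\le C\int\phi^2-\int\phi^2\frac{\Delta u}u\le C\int\phi^2+\int|\nabla\phi|^2 .
$$

So the $L^2$ norm of $\xi$ on unit balls is uniformly bounded. Since $q_0$ has Gaussian decay, translating $(u,\xi)$ far enough in a $y$-direction ensures that $\xi=0$ for $|x|\le1/\varepsilon$ and that $\|\xi\|_{L^2(q_0)}<\varepsilon$.

*Step 2: explosion.* Let $b=\nabla\log u+\xi$ and $p=u^2/\int u^2$. Property (c) gives

$$
\operatorname{div}b+|b|^2=2V_0,\qquad\tfrac12\Delta p-\operatorname{div}(pb)=0. \tag{14}
$$

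Start $dX=b\,dt+dW$ from the law $p$. By (F1), applied to its Fokker–Planck equation, the density of $X_t$ on $\{\zeta>t\}$ is at most $p$.

Suppose that $\mathbb P(\zeta>t)=1$ for some $t>0$. Then $X$ has law exactly $p$ at every time in $[0,t]$. Apply Itô's formula to $\phi(z)=\arctan z$, and use $pb_z=\frac12\partial_zp+p\,\xi_z$. All terms are integrable by (b) and (c), and we obtain

$$
0=t\int\big(\tfrac12\phi''+b_z\phi'\big)p=t\int\phi'\,p\,\xi_z>0 .
$$

This is a contradiction. Hence $\mathbb P(\zeta\le t)>0$ for every $t>0$.

*Step 3: a positive solution with zero initial value.* The potential of $H_b$ is $V=V_0+c$, which is bounded above. By (b),

$$
\mathbb E\int_0^{t\wedge\zeta}|V(X_{t'})|\,dt'\le t\int|V|\,p<\infty .
$$

The weight in (F3) is therefore almost surely positive on $\{\zeta\le t\}$. So $N(\cdot,t)\not\equiv0$ for every $t>0$, and (F1) gives $N>0$ for $t>0$.

*Step 4: the solutions.* The function $F=q_0e^{\beta|x|^2/4}/u$ is bounded, by (a) and the Gaussian decay of its numerator. Thus $P_tF\le Ce^{Ct}$, where $P_t$ is the semigroup of $H_b$. Since $a+\beta x/2=b+\nabla\log F$, the functions

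$$
\psi_K=(P_tF+KN)/F,\qquad K\ge0,
$$

are distinct global positive solutions for $H_{a+\beta x/2}$ with initial value $1$, and $\psi_0=\psi_{\min}$. Set $s_K=a+\nabla\log\psi_K$. As $K\to\infty$, we have $\psi_K(\cdot,T)\to\infty$ locally uniformly. Eq. (4) and Proposition 3.1(3) give the remaining claims. ∎

*Proof of Corollary 4.4.* Take $c=-\frac12(\operatorname{div}b+|b|^2)$, so that $V=0$. For $D\le3$, (F3) and Theorem 4.3(i) give $\mathbb P_x(\zeta\le t)=0$. For $D\ge4$, use the drift from Step 2 above, together with Eq. (14). ∎

### B.4. Proof of Theorem 5.1

**Lemma B.3.** *Let $a$ be smooth and $L$-Lipschitz with $|a(0)|\le L$. Suppose that $\int_\gamma a\cdot dx\le|\gamma|^2/(2T')+C_2$ for all curves starting at the origin. For $T<T'$, the function $\psi_{\min}$ is bounded on $B_n\times[0,T]$ by a constant depending only on $D,L,C_2,T,T',n$.*

*Proof.* Choose $p>1$ and $T''$ with $pT<T''<T'$, and let $p'=p/(p-1)$. Prepending a segment shows that $\int_\gamma a\cdot dx\le|\gamma|^2/(2T'')+C$ for all curves starting in $B_n$.

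Fix an integer $m\ge4p'LT$. Let $\Pi$ be the polygon that interpolates $x+W$ on $[0,t]$ with step $h=t/m$. Then $|\Pi|^2\le t\sum_{k=1}^m|G_k|^2$, where the $G_k$ are independent standard Gaussian vectors. Since $pT<T''$,

$$
\mathbb E\exp\Big(p\int_\Pi a\cdot dx\Big)\le C .
$$

The difference $\int_0^ta\circ dW-\int_\Pi a\cdot dx$ is a sum of $m$ terms, one for each step. On a step that starts at $x'$ and has increment process $\tilde W$, the constant $a(x')$ contributes equally to both integrals. The corresponding term is therefore at most

$$
I+\tfrac12DLh+\tfrac12L|\tilde W_h|^2,\qquad I=\int_0^h\big(a(x'+\tilde W)-a(x')\big)\cdot d\tilde W .
$$

We have $\langle I\rangle\le L^2h\sup|\tilde W|^2$, and $\exp(2p'I-2p'^2\langle I\rangle)$ has conditional expectation at most one. Put $\alpha=p'Lh\le1/4$. By the Cauchy–Schwarz inequality and Brownian scaling, the exponential of $p'$ times the term has conditional expectation at most

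$$
\Big(\mathbb E\exp\big(D\alpha+(2\alpha^2+\alpha)\sup_{r\le1}|W_r|^2\big)\Big)^{1/2}.
$$

This is finite because $2\alpha^2+\alpha\le3/8<1/2$. Iterating over the $m$ steps and applying Hölder's inequality proves the lemma. ∎

The hypotheses of the lemma hold, with suitable constants, for every $T'<1/(2\Lambda)$. Hence $T^*\ge1/(2\Lambda)$.

Conversely, let $t<T^*$, and parametrize a curve $\gamma$ from the origin with constant speed on $[0,t]$. The Cameron–Martin shift $W\mapsto W+\gamma$ and Jensen's inequality give

$$
\begin{aligned}
\log\psi_{\min}(0,t)&\ge\mathbb E\int_0^t\Big(a(W+\gamma)\cdot\dot\gamma+\tfrac12\operatorname{div}a(W+\gamma)\Big)dr-\frac{|\gamma|^2}{2t}\\
&\ge\int_\gamma a\cdot dx-L\sqrt{Dt}\,|\gamma|-\frac{DLt}2-\frac{|\gamma|^2}{2t}.
\end{aligned}
$$

The left side is finite and does not depend on $\gamma$. Therefore $\Lambda\le1/(2t)$. ∎

### B.5. Proof of Proposition 5.2

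Let $\phi(x)=\int_0^1x\cdot a(\lambda x)\,d\lambda$. Then $\phi(x)\le-\frac\kappa2|x|^2+C_1|x|$, and

$$
a^\perp(x):=a(x)-\nabla\phi(x)=\int_0^1\lambda\,(\nabla a-\nabla a^\top)(\lambda x)\,x\,d\lambda .
$$

Thus $a^\perp(x)$ is orthogonal to $x$, and $|a^\perp(x)|\le\omega|x|$.

The solution of $k'=-(k^2+\omega^2)$, $k(0)=\kappa$, has maximal forward interval $[0,T_{\kappa,\omega})$. Fix $t<T_{\kappa,\omega}$. Parametrize a curve $\gamma$ from the origin with constant speed on $[0,t]$, and let $r(\tau)$ be the distance of $\gamma(\tau)$ from the origin. Almost everywhere,

$$
a^\perp\cdot\dot\gamma\le\omega r\sqrt{|\dot\gamma|^2-\dot r^2}\le\tfrac12\big(|\dot\gamma|^2+\omega^2r^2-\dot r^2\big),
$$

$$
\frac d{d\tau}\big[k(t-\tau)r^2\big]=(k^2+\omega^2)r^2+2kr\dot r\ge\omega^2r^2-\dot r^2 .
$$

Integrating both inequalities gives

$$
\int_\gamma a\cdot dx\le\phi(\gamma(t))+\frac{|\gamma|^2}{2t}+\frac\kappa2r(t)^2\le\frac{|\gamma|^2}{2t}+C_1|\gamma|. \tag{15}
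$$

By Theorem 5.1, $T^*\ge t$.

For $a=-\kappa x+\omega Ax$, consider the field whose first two components are those of $-k(t)x+\omega Ax$, and whose other components are $-\kappa x_j/(1+\kappa t)$. It solves Eq. (1) and, for $\omega>0$, blows up at $T_{\kappa,\omega}$. By Theorem 4.1 there is no other solution. ∎

### B.6. Proof of Theorem 5.3

*Part 1.* The $\xi_n$ are uniformly Lipschitz and tend to zero in $L^2(q_0)$, so they tend to zero locally uniformly. The fields $a_n=\nabla\log q_0+\xi_n$ satisfy the hypotheses of Proposition 5.2 with $\kappa=1/(2\sigma^2)$, $\omega=L$, and a common $C_1$. Moreover,

$$
T_{\kappa,L}\ge\pi/L-1/\kappa>T .
$$

In the conservative case we may take $\omega=0$, for which $T_{\kappa,0}=\infty$.

By Eq. (15) and Lemma B.3, the minimal solutions $\psi_n$ are locally bounded, uniformly in $n$, up to a time larger than $T$. The coefficients of $H_{a_n}$ are also locally uniformly bounded. Local $L^p$ estimates for $\psi_n-1$, with $p$ large, show that $(\psi_n,\nabla\psi_n)$ is precompact for locally uniform convergence.

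Since $\operatorname{div}\xi_n\to0$ weakly-$*$ in $L^\infty$, every limit is a nonnegative solution for $H_{\nabla\log q_0}$ with initial value $1$. It is smooth by parabolic regularity. By (F1) and Theorem 4.3(ii), there is only one such solution, namely $q_t/q_0$. This function is positive, so $s_n=a_n+\nabla\log\psi_n\to\nabla\log q_t$ locally uniformly.

*Part 2.* Since $T_{\sigma^{-2},L}<\pi/L\le T$, we can choose $0<\omega<L$ with $T_{\sigma^{-2},\omega}<T$. Fix $n$. For smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,n]$ and has $|\chi'|\le L/\omega-1$, put

$$
\xi^\chi(x)=\omega\,\chi(\log|x|)\,Ax .
$$

These fields are $L$-Lipschitz and bounded by $L|x|\mathbf 1_{\{|x|\ge e^n\}}$.

First choose $\chi$ equal to one near $+\infty$. Then $\nabla\log q_0+\xi^\chi$ differs from $-x/\sigma^2+\omega Ax$ by a bounded field. By Theorem 5.1 and Proposition 5.2, its lifespan is less than $T$. By (F2), its Dirichlet solutions with initial value $1$ increase to $+\infty$ at time $T$, at every point.

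Next choose compactly supported $\chi_m$ in the same class, equal to $\chi$ on $(-\infty,m]$. The corresponding initial fields differ from $-x/\sigma^2$ by bounded fields, so their solutions are global. Each corresponding $\psi_{\min}$ dominates the above Dirichlet solution on the ball of radius $e^m$. By monotone convergence, the left side of Eq. (4) tends to infinity with $m$.

We can therefore choose $m$ so that $\mathcal J_{\rm SM}\ge n$, and set $\xi_n=\xi^{\chi_m}$. The pointwise bound on $\xi^{\chi_m}$ gives $\|\xi_n\|_{L^2(q_0)}\to0$. ∎
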